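\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Variable-Length Coding with Feedback:\\ How Much Must the Receiver Remember?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable-length feedback codes with termination deliver one of $M$ messages over a discrete memoryless channel of capacity $C>0$, without error, with expected latency at most $L+O(1)$, where $L=(\log M)/C$. Chen, Williamson and Wesel showed that finite-length codewords suffice, so the receiver needs only a finite buffer. This paper asks how small the buffer can be. For encoders that use feedback only to stop, we find a sharp threshold on every channel that has a unique capacity-achieving input distribution and an output reachable from all inputs. Let $H^*$ be the capacity-achieving output entropy after equivalent outputs are merged, and let the receiver carry one of $M^s$ states from each symbol to the next. Latency $L+O(1)$ is achievable if $s>H^*/C$. For every $1\le s<H^*/C$ the optimal latency is $L+\Theta(\sqrt{L\log L})$, a penalty of the order that plain ARQ already achieves. The same threshold applies at a fixed error probability and to stop-feedback codes. In contrast, if the encoder adapts its symbols to the feedback, $M$ states suffice for latency $L+O(1)$ on every discrete memoryless channel of positive capacity.
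\end{abstract}

\section{Introduction}
Feedback leaves the capacity of a memoryless channel unchanged, but it changes how quickly capacity is approached. Polyanskiy et al.\ \cite{PPV} showed that variable-length feedback codes with termination (VLFT codes) avoid the square-root dispersion penalty of block codes. Their construction is a form of incremental redundancy (IR): the codeword is fixed in advance, and feedback decides only how much of it is sent.

Chen, Williamson and Wesel \cite{CWW} (see also \cite{CWSW}) examined whether this gain survives two practical limitations, finite codewords and periodic decoding. In their repeated codes the receiver throws away what it has received whenever the codeword is exhausted. This costs only a bounded latency if the codeword is longer than the capacity-matched length by a constant factor. Later work has treated few decoding times \cite{YKE} and second-order converses \cite{Yavas}. In all of these analyses the receiver may keep every symbol of the current transmission.

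The received word can be many times larger than the message, so it is natural to ask whether some of it can be thrown away earlier. A receiver might quantize its buffer, decode over a sliding window, or replace a decoded segment by its information bits, and the code might be designed to help. For a class of channels that includes the binary symmetric and erasure channels, we show that no such design preserves the gain of IR. Saving any fixed fraction of the memory needed for lossless storage raises the latency penalty to the order achieved by ARQ. We also show that the obstruction disappears when the encoder adapts to the feedback.

\section{Previous Work and Main Results}
\subsection{Previous Work}
The channel is a discrete memoryless channel (DMC) $P(y|x)$ with finite alphabets $\mc X,\mc Y$ and capacity $C>0$. Unreachable outputs are deleted. Logarithms are natural, $x_i^j=(x_i,\dots,x_j)$, $x^n=x_1^n$, and $\E[X;\mc A]=\E[X1_{\mc A}]$. We write
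\[
L=\frac{\log M}{C}.
\]
The capacity-achieving output distribution $Q$ is unique and positive, and $d(x)=D(P(\cdot|x)\|Q)\le C$ for all $x$. An input distribution $\pi$ with output distribution $\pi P$ and mutual information $I(\pi)$ satisfies
\begin{equation}\label{eq:gap}
C-I(\pi)=D(\pi P\|Q)+\sum_x\pi(x)\,(C-d(x)).
\end{equation}
The accumulated information density is
\[
S_n=\sum_{j=1}^n\log\frac{P(Y_j|X_j)}{Q(Y_j)}.
\]
For every encoder, $S_n$ has bounded increments, and both $S_n-nC$ and $e^{-S_n}$ are supermartingales.

\begin{definition}[\cite{PPV}]
An $(\ell,M,\epsilon)$ VLFT code for a message $W$, uniform on $\{1,\dots,M\}$, consists of:
\begin{enumerate}
\item common randomness $U$, independent of $W$;
\item channel inputs $X_n=f_n(U,W,Y^{n-1})$;
\item estimates $\hat W_n$ that are functions of $(U,Y^n)$;
\item a stopping time $\tau\ge0$ of the filtration $\sigma\{U,W,Y^n\}$ with $\E[\tau]\le\ell$ and $\P[\hat W_\tau\ne W]\le\epsilon$.
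\end{enumerate}
\end{definition}

We call a code \emph{non-adaptive} if $X_n=f_n(U,W)$. This class contains the fixed-to-variable (FV) codes \cite{VS} studied in \cite{CWW}, which stop at the first correct estimate. It also contains the stop-feedback codes of \cite{PPV}, in which the receiver decides when to stop. Without a memory constraint the benchmark is as follows.

\begin{theorem}[\cite{PPV}, Thms.~10 and 11]\label{thm:ppv}
There are zero-error FV codes with $\ell\le L+O(1)$. Every zero-error VLFT code has $\ell\ge L-O(\log L)$.
\end{theorem}

The closest work on receiver memory that we know is that of Lee et al.\ \cite{Lee}, who evaluate the throughput of hybrid ARQ under several ways of compressing the buffer. Yang et al.\ \cite{Yang} compare the delay tails of erasure decoders that keep or discard earlier transmissions. These papers analyze given schemes, whereas our converse covers all non-adaptive codes and all storage rules. Lower bounds for small-space decoders are known under adversarial noise \cite{GGS}, in a regime far from capacity.

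Among adaptive schemes, posterior matching \cite{Horstein,SF} can be implemented with a list of $O(L)$ intervals and their weights \cite{LEG,CJ}. Schalkwijk's repetition strategies \cite{Schalkwijk} have a very simple receiver and reach capacity on binary symmetric channels with special crossover probabilities.

\subsection{Problem Statement and Main Results}
We study two problems:
\begin{enumerate}
\item[(i)] How does the optimal latency of non-adaptive codes depend on the receiver's memory?
\item[(ii)] How much memory is needed for latency $L+O(1)$ when the encoder may adapt?
\end{enumerate}

\begin{definition}
A VLFT code has a \emph{$K$-state receiver} if
\[
\Sigma_n=\phi_n(U,\Sigma_{n-1},Y_n),\qquad \hat W_n=g_n(U,\Sigma_n),
\]
with $\Sigma_0=1$ and $\Sigma_n\in\{1,\dots,K\}$. Let $\ell^*(M,K,\epsilon)$ be the infimum of $\ell$ over such codes, and let $\ell^*_{\rm na}(M,K,\epsilon)$ be the infimum over the non-adaptive ones.
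\end{definition}

Only what is carried from one symbol to the next is counted. The clock, the codebook, the common randomness and the computation inside an update are free. Given $U$, at most $(t+1)K$ messages can be output by time $t$. Hence latency $O(L)$ at a fixed $\epsilon<1$ requires $\log K\ge\log M-O(\log L)$.

\begin{definition}
The DMC is \emph{regular} if its capacity-achieving input distribution $P^*$ is unique and some output $y_0$ has $P(y_0|x)>0$ for all $x$. Two outputs are equivalent if they give the same posterior $P^*(x|y)=P^*(x)P(y|x)/Q(y)$. Let $Z$ be the equivalence class of $Y$, let $Q_Z$ be its law when $Y\sim Q$, and let $H^*$ be the entropy of $Q_Z$.
\end{definition}

Every binary-input DMC with $0<C<\log2$ is regular. A regular channel has $H^*>C$. Indeed $C=H^*-H(Z|X)$, and $H(Z|X)=0$ would force $Z$ always to be the class of $y_0$. Our main result answers (i).

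\begin{theorem}\label{thm:main}
Fix a regular DMC, $\epsilon\in[0,1)$ and $s\ge1$, and let $K=\lceil M^s\rceil$. If $s<H^*/C$, then as $M\to\infty$
\begin{equation}\label{eq:below}
\ell^*_{\rm na}(M,K,\epsilon)=(1-\epsilon)L+\Theta\big(\sqrt{L\log L}\big).
\end{equation}
If $s>H^*/C$, then
\begin{equation}\label{eq:above}
\ell^*_{\rm na}(M,K,\epsilon)\le(1-\epsilon)L+O(1).
\end{equation}
\end{theorem}

The threshold $\log K=LH^*$ is the space needed to store $Z_1,\dots,Z_{\lceil L\rceil}$ losslessly. Below it, memory beyond the message size affects only the constant in \eqref{eq:below}. The next theorem answers (ii).

\begin{theorem}\label{thm:adaptive}
For every DMC with $C>0$ and every $\epsilon\in[0,1)$,
\[
\ell^*(M,M,\epsilon)\le(1-\epsilon)L+O(1).
\]
\end{theorem}

Section~\ref{sec:conv} proves the converse in Thm.~\ref{thm:main}. Section~\ref{sec:ach} gives the matching codes and treats stop feedback. Section~\ref{sec:adapt} proves Thm.~\ref{thm:adaptive}. Section~\ref{sec:num} evaluates the threshold for some channels, and Section~\ref{sec:concl} concludes.

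\section{Receivers with Finite Memory}
\subsection{The Cost of Discarding Received Symbols}\label{sec:conv}
This subsection proves the following converse.

\begin{theorem}\label{thm:conv}
Fix a regular DMC and $\epsilon\in[0,1)$. Any sequence of non-adaptive $(\ell,M,\epsilon)$ codes with $K$-state receivers, $M\to\infty$ and $\ell\le(1-\epsilon)L+o(\sqrt{L\log L})$ has
\[
\log K\ge LH^*-o(L).
\]
\end{theorem}

Shortly before time $L$, the state of such a receiver must confine the message to a short list. It still does so on a slightly noisier channel. On that channel, the other outputs say almost nothing about any one input. The posterior of each input then reveals the class of the corresponding output, so the short list reveals almost all of these classes.

The absence of extrinsic information in good codes on a worse channel is a known phenomenon \cite{PSS}, and the differentiation in Step~2 below is that of the generalized area theorem \cite{MMRU}. We apply it to a perturbation too small to disturb the receiver. The conclusion is similar in spirit to the incompressibility of the relay's observation in Cover's problem \cite{Liu}.

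\begin{lemma}\label{lem:block}
Fix a regular DMC and let $k\to\infty$. Let $(U,W)$ have any joint law, with $W$ taking $e^{O(k)}$ values. Let $X^k$ be a function of $(U,W)$, let $Y^k$ be the channel output, and let $\Sigma\in\{1,\dots,K\}$ be a function of $(U,Y^k)$. Suppose that:
\begin{enumerate}
\item[(a)] $I(W;Y^k|U)\ge kC-\delta$, where $\delta=o(\sqrt{k\log k})$;
\item[(b)] some list $\mc L(U,\Sigma)$ of size $e^{o(k)}$ has $\P[W\notin\mc L]\le k^{-1/3}$.
\end{enumerate}
Then $\log K\ge kH^*-o(k)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a noisier channel.}
Choose $\theta_0>0$ with $\delta/k=o(\theta_0)$ and $\theta_0=o(\sqrt{(\log k)/k})$. Put
\begin{align*}
P_\theta(y|x)&=(1-\theta)P(y|x)+\theta1\{y=y_0\},\\
Q_\theta(y)&=(1-\theta)Q(y)+\theta1\{y=y_0\}.
\end{align*}
A subscript $\theta$ indicates that the same encoder, state map and list are used over $P_\theta$. Let $p=\min_xP(y_0|x)>0$. The likelihood ratio $d\P_\theta/d\P$ exists, and its second moment is at most $(1+\theta^2/p)^k$. This is $k^{o(1)}$ for $\theta\le\theta_0$. By Cauchy--Schwarz, $\P_\theta[W\notin\mc L]\le k^{-1/6+o(1)}$. Fano's inequality for lists gives
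\begin{equation}\label{eq:fano}
H_\theta(W|U,\Sigma)=o(k)\quad\text{uniformly in }\theta\le\theta_0.
\end{equation}

\emph{Step 2: no extrinsic information.}
Let $\mathsf D(\theta)$ be the divergence of the $\P_\theta$-law of $Y^k$ given $U$ from $Q_\theta^k$, averaged over $U$. Assumption (a) reads
\begin{equation}\label{eq:slack}
\mathsf D(0)+\sum_{i=1}^k\E[C-d(X_i)]\le\delta.
\end{equation}
Let $Y_{\sim i}$ denote all outputs except $Y_i$, and let $\pi_i$ be the $\P_\theta$-law of $X_i$ given $(U,Y_{\sim i})$. Since the inputs do not depend on the outputs, $Y_i$ has law $\pi_iP_\theta$ given $(U,Y_{\sim i})$.

Fix $U=u$ and give each coordinate its own parameter $\theta_i$. The divergence is smooth on $[0,1)^k$, because the supports do not change there. By the chain rule it is the divergence of $Y_{\sim i}$ plus the mean of $D(\pi_iP_{\theta_i}\|Q_{\theta_i})$. Neither the first term nor the law of $\pi_i$ depends on $\theta_i$. For fixed $\pi$, the function $t\mapsto D(\pi P_t\|Q_t)$ is convex and vanishes at $t=1$. Its derivative is therefore at most $-D(\pi P_t\|Q_t)$.

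Sum these partial derivatives, integrate along the diagonal and average over $u$. This shows that $\mathsf D$ is nonincreasing and that
\[
\int_0^{\theta_0}\sum_{i=1}^k\E_\theta\big[D(\pi_iP_\theta\|Q_\theta)\big]\,d\theta\le\mathsf D(0)\le\delta.
\]
Fix $\theta\le\theta_0$ at which the integrand is at most $\delta/\theta_0=o(k)$, and work under $\P_\theta$ from now on.

Let $T$ be an independent uniform index in $\{1,\dots,k\}$. Since $\pi P_\theta-Q_\theta=(1-\theta)(\pi P-Q)$, Pinsker's inequality gives $\pi_TP\to Q$ in probability. By \eqref{eq:slack}, the mean of $\sum_x\pi_T(x)(C-d(x))$ is at most $\delta/k$. Thus $I(\pi_T)\to C$ in probability, by \eqref{eq:gap}. Compactness and the uniqueness of $P^*$ yield
\begin{equation}\label{eq:extr}
\pi_T\to P^*\quad\text{in probability}.
\end{equation}

\emph{Step 3: samples from the posterior.}
Fix an integer $J$. Given $(U,Y^k)$, draw $W_1,\dots,W_J$ independently from the posterior of $W$. Let $\mathbf X_i\in\mc X^J$ collect the $i$th symbols of their codewords. Given $(U,Y^k)$, the entries of $\mathbf X_i$ are i.i.d.\ with law proportional to $\pi_i(x)P_\theta(Y_i|x)$. By \eqref{eq:extr}, the law of $(Y_T,\mathbf X_T)$ converges to
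\[
Q(y)\prod_{j=1}^JP^*(x_j|y).
\]
Let $Z_i$ be the class of $Y_i$. Then $H(Z_T|\mathbf X_T)$ converges to the corresponding entropy $\eta_J$ of the limit law. Distinct classes have distinct posteriors, so $\eta_J\to0$ as $J\to\infty$ by the law of large numbers.

Each triple $(W_j,U,\Sigma)$ has the law of $(W,U,\Sigma)$. Hence \eqref{eq:fano} gives
\begin{align*}
H(Z^k|U)&\le H(\Sigma)+\sum_{j=1}^JH(W_j|U,\Sigma)+\sum_{i=1}^kH(Z_i|\mathbf X_i)\\
&\le\log K+k\eta_J+o(k).
\end{align*}
For a lower bound, let $Q_{Z,\theta}$ be the law of the class under $Q_\theta$. Data processing gives
\[
H(Z^k|U)\ge-k\,\E_\theta[\log Q_{Z,\theta}(Z_T)]-\mathsf D(\theta)=kH^*-o(k).
\]
Therefore $\liminf(\log K)/k\ge H^*-\eta_J$ for every $J$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:conv}]
Write $\ell=(1-\epsilon)L+\Delta$. After increasing $\ell$ if necessary, $\sqrt L\le\Delta=o(\sqrt{L\log L})$. For the analysis, let the encoder and receiver keep running after $\tau$. Set
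\[
m=\Big\lceil L\big(\Delta/\sqrt{L\log L}\big)^{1/2}\Big\rceil,\quad n=\lfloor L\rfloor-m,\quad k=n-m.
\]
Then $L(\log L)^{-1/4}\le m=o(L)$, $k\sim L$ and $L\Delta/m=o(\sqrt{L\log L})$. Define the events
\[
\mc A=\{\hat W_\tau=W\},\quad\mc A'=\mc A\cap\{\tau\ge n\},\quad\mc B=\{\tau>m\}.
\]
We apply Lemma~\ref{lem:block} under $\P[\,\cdot\,|\mc B]$ to the outputs $Y_{m+1}^n$ and the state $\Sigma_n$, with $(U,Y^m)$ in the role of $U$. The event $\mc B$ is determined by $(U,W,Y^m)$, so the conditioning does not affect the channel after time $m$.

For each $t$ and each conditional law $\tilde Q(y^t|u)$, the decoding sets at time $t$ are disjoint, and so
\begin{equation}\label{eq:guess}
\E\left[\frac{\tilde Q(Y^t|U)}{\prod_{j\le t}P(Y_j|X_j)};\ \hat W_t=W\right]\le\frac1M.
\end{equation}

\emph{Condition (b).}
Taking $\tilde Q=Q^t$ gives $\P[\hat W_t=W,\,S_t\le\log M-\gamma]\le e^{-\gamma}$. If $t\le L-r$ and $S_t>\log M-Cr/2$, then $S_t-tC>Cr/2$. The union bound and the maximal Azuma--Hoeffding inequality give, for some $c>0$,
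\[
\P[\mc A,\ \tau\le L-r]\le(L+1)e^{-Cr/2}+e^{-cr^2/L}.
\]
Consequently $\E[(L-\tau)^+;\mc A]=O(\sqrt L)$ and $\P[\mc A\setminus\mc A']=O(1/L)$. Since $\P[\mc A]\ge1-\epsilon$, the first estimate and the latency constraint imply
\[
\E[(\tau-L)^+;\mc A]+\E[\tau;\mc A^c]=O(\Delta).
\]
By Markov's inequality,
\begin{equation}\label{eq:late}
\P[\mc B\setminus\mc A']+\P[\mc A,\ \tau>L+m]=O(\Delta/m).
\end{equation}
Also $\mc A'\subseteq\mc B$ and $\P[\mc A']\ge1-\epsilon-O(1/L)$.

Let $\mc L$ contain every estimate that the receiver could produce at times $n\le t\le L+m$, starting from $\Sigma_n$, for any continuation of the outputs. Its size is at most $(2m+2)|\mc Y|^{2m+1}=e^{o(k)}$. By \eqref{eq:late}, $\P[W\notin\mc L|\mc B]=O(\Delta/m)$, which is below $k^{-1/3}$ for large $M$.

\emph{Condition (a).}
Let $I_{\mc B}$ be $I(W;Y_{m+1}^n|U,Y^m)$ computed under $\P[\,\cdot\,|\mc B]$, and let $\imath$ be the corresponding information density. Put
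\[
G=S_{\tau\wedge m}+\imath1_{\mc B}+(S_{\tau\vee n}-S_n).
\]
Optional stopping gives
\begin{align}
\E[G]&\le C\,\E[\tau\wedge m+(\tau-n)^+]+\P[\mc B]I_{\mc B}\nonumber\\
&\le C\ell-kC\,\P[\mc A']+\P[\mc B]I_{\mc B}.\label{eq:Gup}
\end{align}
Each of the three summands $G'$ of $G$ satisfies $\E[e^{-G'}]\le1$, so its negative part has mean at most $1$. Thus the complement of $\mc A'$ contributes at least $-3$ to $\E[G]$.

On $\mc A'\cap\{\tau=t\}$, $e^{-G}$ is a ratio of the form in \eqref{eq:guess}. Here $\tilde Q$ uses the law of $Y_{m+1}^n$ given $(U,Y^m)$ and $\mc B$ on the middle coordinates, and $Q$ on the others. Summing \eqref{eq:guess} over $t$ with weights $1/((t+1)(t+2))$ gives
\[
\E\left[\frac{Me^{-G}}{(\tau+1)(\tau+2)};\mc A'\right]\le1.
\]
Using $\log z\le z$ and Jensen's inequality, we obtain
\[
\E[G]\ge\P[\mc A']\log M-2\log(\ell+2)-4.
\]
Comparison with \eqref{eq:Gup} gives $\P[\mc B]I_{\mc B}\ge kC\,\P[\mc A']-O(\Delta)$. By \eqref{eq:late}, $I_{\mc B}\ge kC-O(L\Delta/m)$, which is (a). Lemma~\ref{lem:block} completes the proof.
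\end{IEEEproof}

Restricting the decoding times cannot reduce the optimal latency. The converse therefore also holds with the periodic decoding of \cite{CWW}, even if the receiver has an additional packet buffer of $o(L)$ symbols.

\subsection{Non-Adaptive Codes on Both Sides of the Threshold}\label{sec:ach}
This subsection gives two FV codes. Both restart after an unsuccessful round, as the repeated codes of \cite{CWW} do.

\begin{theorem}\label{thm:ach}
(a) Every DMC with $C>0$ has zero-error FV codes with $M$-state receivers and $\ell\le L+O(\sqrt{L\log L})$.

(b) For $s>H^*/C$, a regular DMC has zero-error FV codes with $\lceil M^s\rceil$-state receivers and $\ell\le L+O(1)$.
\end{theorem}

\begin{IEEEproof}
(a) Represent the message by $k=\lfloor\log_2(M/\sqrt L)\rfloor$ bits and an index with $\lceil M2^{-k}\rceil=O(\sqrt L)$ values. The state is a $k$-bit register and a counter with $\lfloor\sqrt L\rfloor$ values, so there are at most $M$ states. Let $\alpha=C/(2\log|\mc Y|)$.

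Feinstein's lemma \cite{Feinstein} provides, for any $\gamma>0$, a code of length $n$ and size $M_0$ with maximal error at most $\P[S_n\le\log M_0+\gamma]+e^{-\gamma}$. Here $S_n$ is computed for i.i.d.\ capacity-achieving inputs. When $b\ge L^{1/3}$ bits remain unsent, use such a code for the next $\lceil\alpha b\rceil$ bits. By Hoeffding's inequality, error $L^{-3}$ is attained with length
\[
\frac{\lceil\alpha b\rceil\log2}{C}+O\big(\sqrt{b\log L}\big).
\]
The outputs of this block occupy $b/2+o(b)$ bits, so they fit in the $b$ unused bits of the register. At the end of the block they are replaced by the decoded bits.

Fewer than $L^{1/3}$ bits eventually remain. Send each by $O(\log L)$ repetitions of one of two inputs that give some output different probabilities. Counting that output recovers the bit with error at most $L^{-3}$. Finally, the receiver uses its clock to try each value of the index in turn.

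Since $b$ decreases geometrically, a round lasts at most $L+O(\sqrt{L\log L})$ symbols. For each message it fails with probability at most $L^{-2}$. Repeating it until the estimate is correct proves (a).

(b) Choose $\delta>0$ with $(1+2\delta)H^*<sC$. Use rounds of length $N=\lfloor(1+\delta)L\rfloor$, each with a fresh i.i.d.\ $P^*$ codebook. Within a round, the receiver stores $Z^n$ as long as
\[
-\sum_{j\le n}\log Q_Z(Z_j)\le(1+2\delta)LH^*,
\]
and otherwise enters an overflow state. At each time this needs at most $e^{(1+2\delta)LH^*}+1\le M^s$ states for large $M$. The $Z_j$ are i.i.d., so a round overflows with probability $p=e^{-\Omega(L)}$.

The information density of every codeword is a function of $Z^n$, and the receiver outputs a maximizer. By the random-coding union bound, each message is decoded incorrectly at time $n$ with probability at most $\xi_n+p$, where $\xi_n=\E[\min\{1,Me^{-S_n}\}]$. Hence
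\[
\E[\tau]\le\frac{\sum_{n=0}^{N-1}(\xi_n+p)}{1-\xi_N-p}.
\]
Hoeffding's inequality gives $\xi_N=e^{-\Omega(L)}$. As in \cite{PPV}, split $\sum_n\xi_n$ at the first time that $S_n\ge\log M$. The earlier terms contribute $L+O(1)$ by Wald's identity. The $j$th later term contributes at most $\E[e^{-S_j/2}]$, which decays geometrically in $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
For the upper bounds, stop at time $0$ with probability $\epsilon$ and otherwise use Thm.~\ref{thm:ach}. If the lower bound in \eqref{eq:below} failed, some sequence of codes would satisfy the hypothesis of Thm.~\ref{thm:conv}. This would give $sC\ge H^*$, a contradiction.
\end{IEEEproof}

\begin{corollary}
Fix a regular DMC, $\epsilon\in(0,1)$ and $s>1$. Restrict to stop-feedback codes whose decision to stop at time $n$ is a function of $(U,\Sigma_n)$. Then Thm.~\ref{thm:main} holds with $O(\log L)$ in place of $O(1)$ in \eqref{eq:above}.
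\end{corollary}

\begin{IEEEproof}
The converse applies unchanged. Below the threshold, run one round of construction (a) with $k=\lceil\log_2M\rceil$ and no index. This uses at most $2M\sqrt L\le M^s$ states. Above the threshold, run one round of (b) and stop as soon as some codeword has information density at least $\log(ML)$. Each wrong codeword reaches this level with probability at most $1/(ML)$, and the true one reaches it in mean time $L+O(\log L)$. Both codes have error $O(1/L)$, so we may stop at time $0$ with probability $\epsilon-O(1/L)$.
\end{IEEEproof}

The condition on $y_0$ cannot simply be dropped. Consider the channel that adds a fair bit to its input modulo $3$. It has a unique $P^*$, and $H^*=\log3>C$. Its information density is constant, so a block code with error $L^{-3}$ needs only $O(\log L)$ extra symbols. For any $s>1$, a bounded number of such blocks, decoded one at a time, gives latency $L+O(\log L)$.

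\subsection{Adaptive Encoding with $M$ States}\label{sec:adapt}
This subsection proves Thm.~\ref{thm:adaptive}. We use posterior matching \cite{Horstein,SF} with the random cyclic shifts of Li and El Gamal \cite{LEG}. Most of the posterior then lies on one interval and has a short description. The receiver repeatedly replaces its stored outputs by this description.

Take a capacity-achieving input distribution whose symbols have distinct channel rows. Divide the circle $\mathbb R/\mathbb Z$ into one arc per symbol, with length equal to the symbol's probability. Let $x(v)$ be the symbol at $v$, and put $\lambda_y(v)=P(y|x(v))/Q(y)$. Then $\int_0^1\lambda_y=1$, and $\lambda_y\le e^a$ for a constant $a>0$.

The transmitter draws a point $R$ uniformly from $[W-1,W)$, using a part of $U$ that the receiver ignores. Both ends hold a density $p_{t-1}$ on $[0,M)$ with distribution function $F_{t-1}$. With i.i.d.\ uniform shifts $V_t$ taken from $U$, one step is
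\begin{equation}\label{eq:pm}
\begin{split}
X_t&=x(F_{t-1}(R)+V_t),\\
p_t(r)&=p_{t-1}(r)\,\lambda_{Y_t}(F_{t-1}(r)+V_t).
\end{split}
\end{equation}
Whatever density is held, the shift makes $X_t$ capacity-achieving and independent of the past. Thus $S_t$ is a random walk with drift $C$. If $R$ has density $p_0$, then $p_t$ is its posterior given $(V^t,Y^t)$.

A \emph{profile of scale $b$}, for an integer $1\le b\le\lceil\log M\rceil$, is a step function $\psi\ge0$ on $[0,M)$ such that:
\begin{enumerate}
\item $1/2\le\int\psi\le1$, and $\psi$ vanishes outside an interval of length $e^b$;
\item $\psi$ has at most $b^{1/3}$ breakpoints, all multiples of $e^{b-b^{1/3}}$;
\item its values are multiples of $e^{-b-b^{1/3}}$ and are at most $e^{-b+b^{1/3}}$.
\end{enumerate}
The uniform density on $[0,M)$ is admitted as one more profile of scale $\lceil\log M\rceil$. The first breakpoint can be chosen in $O(Me^{-b+b^{1/3}})$ ways and the remaining data in $e^{O(b^{2/3})}$ ways. So there are at most $Me^{-b+O(b^{2/3})}$ profiles of scale $b$.

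A \emph{stage} starts from a profile $\psi$ of scale $b$, sets $p_0=\psi/\int\psi$, and runs \eqref{eq:pm} for $n=\lfloor\alpha b\rfloor$ steps. Here $\alpha=1/(4\max\{a,\log|\mc Y|\})$.

\begin{lemma}\label{lem:stage}
There are constants $\beta>0$ and $b_0$, depending only on the channel, with the following property. If $b\ge b_0$ and $R$ has density $p_0$, then with probability at least $1-b^{-3}$ there is a profile $\psi'\le p_n$ with scale in $[b/2,(1-\beta)b]$ and $\int\psi'\ge1-3b^{-3}$.
\end{lemma}

The proof is deferred to the appendix. We take $b_0$ large enough that $p_0\le1$ whenever $b\ge b_0$.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:adaptive}]
Stopping at time $0$ with probability $\epsilon$ reduces the claim to $\epsilon=0$. We first build a receiver with $O(M)$ states. The transmitter terminates at the first correct estimate.

\emph{First phase.}
Start from the uniform profile. During a stage the receiver stores the profile and the outputs of that stage. From these, $U$ and the clock it can compute $p_n$. It then selects, by a fixed rule, a profile $\psi'$ as in Lemma~\ref{lem:stage} and starts a new stage from it.

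The phase ends, at a time $\tau_1$, when no such profile exists or the selected scale is below $b_0$. The receiver then keeps a message $\tilde W$ whose unit interval meets the support of the last profile used. The number of states needed is at most
\[
\sum_{b\ge1}Me^{-b+O(b^{2/3})}\cdot2e^{b/4}=O(M).
\]

To analyze this phase, let $\psi_j$ be the profile at the start of stage $j$ and $p^{(j)}$ the density at its end. Let $\zeta$ be an independent uniform variable on $(0,1)$. Call stage $j$ \emph{faithful} if it is run and
\[
\zeta\le\mu_j,\qquad\mu_j=\prod_{i<j}\frac{\psi_{i+1}(R)}{p^{(i)}(R)},
\]
with $0/0=0$. The first stage is faithful, and $\mu_j$ is nonincreasing.

We claim that, given the earlier shifts and outputs and given that stage $j$ is faithful, $R$ has density $\psi_j/\int\psi_j$. This holds for $j=1$. If it holds for $j$, the conditional density at the end of the stage is $p^{(j)}$. The ratio $\zeta/\mu_j$ is conditionally uniform and independent of $R$ and the observations. So the next stage, if run, is faithful with probability $\psi_{j+1}(R)/p^{(j)}(R)$, and Bayes' rule proves the claim for $j+1$.

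By Lemma~\ref{lem:stage}, a faithful stage of scale $b\ge2b_0$ is therefore followed by another with probability at least $1-4b^{-3}$. Let $B$ be the scale of the last faithful stage. Each scale is visited at most once, so
\begin{equation}\label{eq:B}
\P[B=b]\le4b^{-3}\ \ (b\ge2b_0),\qquad\E[B]=O(1).
\end{equation}

Let the last faithful stage be stage $j$, starting at time $t$. The density then held is at most $1$, and its value at $R$ is at least $M^{-1}e^{S_t}\mu_j\ge M^{-1}e^{S_t}\zeta$. The scales decrease geometrically, so at most $\alpha B/\beta$ symbols of the phase remain. Hence
\[
S_{\tau_1}\le\log M+\log(1/\zeta)+a\alpha B/\beta.
\]
The stopping time $\tau_1$ is bounded, so Wald's identity and \eqref{eq:B} give $\E[\tau_1]\le L+O(1)$. The supports of successive profiles are nested and $\psi_j(R)>0$. Thus also $|\tilde W-W|\le e^B+1$.

\emph{Second phase.}
The remaining error is removed by a backtracking walk on a tree, as in \cite{FRPU}. Place the messages in order at the leaves of a complete binary tree with fewer than $4M$ nodes. Let $\Gamma$ be the tree distance between $\tilde W$ and $W$.

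If $\Gamma>4i$, these two messages lie in different subtrees with $4^i$ leaves. Then either $|\tilde W-W|>2^i$, or $W$ is within $2^i$ positions of one of the at most $M4^{-i}$ boundaries between such subtrees. So
\[
\P[\Gamma>4i]\le\P[e^B+1>2^i]+2^{1-i},
\]
and $\E[\Gamma]=O(1)$ by \eqref{eq:B}.

The receiver now stores a node, initially $\tilde W$. The transmitter steers it toward $W$ with the commands stay, up, left and right. Impossible moves are ignored. Each command is sent with a fixed block code of length $n_0$ and maximal error at most $1/4$. Away from $W$, each command reduces the expected distance by at least $1/2$, so $O(1)$ commands suffice on average. This phase needs at most $8M|\mc Y|^{n_0}$ states. Both phases together use at most $c_1M$ states for a constant $c_1$.

\emph{Reduction to $M$ states.}
Let $q=\lceil2c_1\rceil$ and $M'=\lceil M/q\rceil$. Divide $qM'$ messages into $M'$ groups of size $q$, and send the group index by the scheme above. This takes $c_1M'\le M$ states for large $M$.

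Start commands only at times divisible by $n_0+q$, so that the node is held for $q$ steps after each command. At time $t$, a receiver at a leaf outputs member $t\bmod q$ of that group. These changes use only the clock and add $O(1)$ to the expected latency. Finally, delete the $qM'-M$ messages with the largest expected latencies.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the threshold for binary symmetric channels (BSC), binary erasure channels (BEC) and a Z-channel. In each case no two outputs are equivalent, so $H^*$ is the entropy of $Q$. The last column is the asymptotic number of stored bits per message bit at the threshold. The corresponding number for adaptive encoding is $1$.

\begin{table}[ht]
\centering
\caption{The memory threshold of non-adaptive codes.}\label{tab}
\begin{tabular}{lccc}
\hline
Channel & $C$ (bits) & $H^*$ (bits) & $H^*/C$\\
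\hline
BSC$(0.0789)$ & 0.602 & 1.000 & 1.66\\
BSC$(0.11)$ & 0.500 & 1.000 & 2.00\\
BSC$(0.25)$ & 0.189 & 1.000 & 5.30\\
BEC$(0.1)$ & 0.900 & 1.369 & 1.52\\
BEC$(0.5)$ & 0.500 & 1.500 & 3.00\\
Z$(0.5)$ & 0.322 & 0.722 & 2.24\\
\hline
\end{tabular}
\end{table}

The first row is the channel used in \cite{CWW}. For the BSC the ratio grows without bound as the crossover probability approaches $1/2$. For the BEC, the excess $H^*-C$ is exactly the entropy rate of the erasure pattern.

\section{Conclusion}\label{sec:concl}
On a regular DMC, a non-adaptive code has a latency penalty of smaller order than $\sqrt{L\log L}$ only if its receiver can store, to first order, a lossless description of the received word with equivalent outputs merged. Any fixed fraction more memory than this gives a bounded penalty. With adaptive encoding, a receiver whose state is no larger than the message has a bounded penalty on every DMC of positive capacity.

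These results are asymptotic, and they count storage between symbols but not computation. We have not determined the constant in \eqref{eq:below}, the behavior at $s=H^*/C$, or the threshold for channels that are not regular.

\section{Appendix}
The second estimate below is a version, for \eqref{eq:pm}, of the geometric contraction used for noisy bisection in \cite{WFH}.

\begin{lemma}\label{lem:contr}
Let $h(u)=\sqrt{u(1-u)}$. There is $\rho\in(0,1)$, depending only on the channel, such that if $R$ has density $p_0$, then for all $r$ and $t$
\begin{align*}
\E\big[\sqrt{p_t(r)}\,\big|\,V^{t-1},Y^{t-1}\big]&\le\rho\sqrt{p_{t-1}(r)},\\
\E\big[h(F_t(r))\,\big|\,V^{t-1},Y^{t-1}\big]&\le\rho\,h(F_{t-1}(r)).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Given the past, $F_{t-1}(R)$ is uniform. So $V=V_t$ and $Y=Y_t$ are independent, with $V$ uniform and $Y\sim Q$. The variable $\lambda_Y(V)$ has mean $1$ and is not constant, because $C>0$. This proves the first estimate.

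For the second, let $u=F_{t-1}(r)$. The cases $u\in\{0,1\}$ are trivial. Otherwise $F_t(r)=u+\nu$, where
\[
\nu=\int_0^u(\lambda_Y(v+V)-1)\,dv,\qquad\E[\nu]=0.
\]
The function $\gamma(u)=\E|\nu|$ is continuous and satisfies $\gamma(u)=\gamma(1-u)$. As $u\to0$, $\gamma(u)/u\to\E|\lambda_Y(V)-1|>0$.

If $\gamma(u)=0$, then $u$ is a period of every $\lambda_y$. The channel rows are distinct, so each arc would be invariant under rotation by $u$. This is impossible for $0<u<1$, since there are at least two arcs. Thus $\gamma(u)\ge c_0h(u)^2$ for some $c_0>0$.

Now $h''=-1/(4h^3)$. Since $\lambda_y\le e^a$, we have $u+\nu\le e^au$ and $1-u-\nu\le e^a(1-u)$. Hence $h\le e^ah(u)$ between $u$ and $u+\nu$. Taylor's theorem gives
\[
\E[h(u+\nu)]\le h(u)-\frac{\E[\nu^2]}{8e^{3a}h(u)^3}\le\Big(1-\frac{c_0^2}{8e^{3a}}\Big)h(u).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:stage}]
Let $k=\lceil8\log b/\log(1/\rho)\rceil$, which is less than $n$ for large $b$. Consider the interval
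\[
\mc J=\{r:\ b^{-3}\le F_n(r)\le1-b^{-3}\},
\]
whose $p_n$-mass is $1-2b^{-3}$.

Each step adds at most $|\mc X|$ breakpoints, so $p_{n-k}$ has $O(b)$ of them. Condition on the first $n-k$ steps. By Lemma~\ref{lem:contr} and Markov's inequality, each of these breakpoints lies in $\mc J$ with probability at most $b^{3/2}\rho^k\le b^{-6}$. Lemma~\ref{lem:contr} and Cauchy--Schwarz also give $\E\int\sqrt{p_n}\le\rho^ne^{b/2}$.

For large $b$, it follows that with probability at least $1-b^{-3}$ the interval $\mc J$ contains no breakpoint of $p_{n-k}$ and
\[
\int\sqrt{p_n}\le b^4\rho^ne^{b/2}.
\]
Assume this event. The density $p_{n-k}$ is constant on $\mc J$, and hence at most $1/|\mc J|$ there. So on $\mc J$ the density $p_n$ has at most $k|\mc X|$ breakpoints and is at most $e^{ak}/|\mc J|=b^{O(1)}/|\mc J|$. Consequently
\[
\frac12\le\int_{\mc J}p_n\le\Big(\frac{e^{ak}}{|\mc J|}\Big)^{1/2}b^4\rho^ne^{b/2},
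\]
which gives $|\mc J|\le b^{O(1)}\rho^{2n}e^b$. In the other direction, $p_n\le2e^{-b+b^{1/3}+an}$ and $an\le b/4$, so $|\mc J|\ge\frac14e^{3b/4-b^{1/3}}$. With $\beta=\alpha\log(1/\rho)$, the integer $b'=\lceil\log|\mc J|\rceil$ lies in $[b/2,(1-\beta)b]$ for large $b$.

To form $\psi'$, shrink each constant piece of $p_n1_{\mc J}$ until its endpoints lie on the grid of scale $b'$, dropping it if nothing is left. Round its value down to the grid of values. The result has $O(\log b)$ breakpoints and height at most $b^{O(1)}e^{-b'}$. Rounding removes mass at most $b^{O(1)}e^{-(b')^{1/3}}$, which is below $b^{-3}$ for large $b$. Hence $\psi'\le p_n$ is a profile of scale $b'$ with $\int\psi'\ge1-3b^{-3}$.
\end{IEEEproof}

\end{document}
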